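# The cost of weight decay in learning from data: optimal numbers of kernel evaluations and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Weight-decay learning and its combination with Tikhonov's regularization are studied for algorithms that access the $m$ inputs only through entries of the Gram matrix. Kernels and outputs are bounded by one, and accuracy is the worst-case expected excess of the regularized functional. The best accuracy obtainable from a given number of entries, up to a small fixed fraction of $m^2$, is determined within absolute constants when the regularization parameters satisfy $1/m\le\gamma_{WD}\le m$ and $0\le\gamma_T\le\min\{1,\gamma_{WD}\}$. For weight decay with a fixed parameter, a fixed small error costs $\Theta(m^{3/2})$ entries. The mixed technique has a sharp threshold: for fixed $\gamma_T\in(0,1]$ and $\gamma_{WD}>0$, the error $\alpha/m$ costs $\Theta(m)$ entries if $\alpha>\gamma_{WD}/\gamma_T^2$, and $\Theta(m^2)$ entries if $\alpha<\gamma_{WD}/\gamma_T^2$.

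**Keywords** Learning from data · Weight decay · Suboptimal solutions · Kernel evaluations · Lower bounds

## 1 Introduction

The coefficients of a kernel model trained on $m$ input–output pairs depend on the inputs only through the Gram matrix. For large samples, computing its $m^2$ entries may already be too expensive, so one wants to know how many are needed. The answer depends on the regularization. For $f=\sum_{i=1}^m c_iK(x_i,\cdot)$, consider the functional

$$\Phi(\mathbf c)\triangleq\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma_T\|f\|_K^2+\gamma_{WD}\|\mathbf c\|_2^2.\tag{1}$$

The case $\gamma_{WD}=0$ is *Tikhonov's regularization*, the case $\gamma_T=0$ is *weight decay*, and the *mixed technique* uses both terms.

Gnecco and Sanguineti (2009) compared the three techniques through their filtering factors and the condition numbers of their linear systems. To reduce the computational burden, they studied models with $n<m$ units, as Kůrková and Sanguineti (2005) had done for Tikhonov's regularization. Their Theorems 3 and 4 bound the excess of the functional by $C_1/\sqrt n+C_2/n$, with data-dependent constants. Fitting $n$ given units takes $mn$ kernel evaluations. We ask how far any method, sparse or not, can improve the trade-off between accuracy and the number of evaluations.

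For Tikhonov's regularization, Cesa-Bianchi et al. (2015) proved lower bounds on the optimization error under a budget of evaluations. Fernandez et al. (2019) determined, up to a logarithm, the cost of approximating the Tikhonov coefficient vector in relative Euclidean error. For weight decay, subsampling has been analyzed from the statistical point of view (Ma et al. 2019). We know of no earlier lower bound on the number of evaluations for a functional containing a weight-decay term.

We normalize the kernel and the outputs to be bounded by one. Let $1/m\le\gamma_{WD}\le m$ and $0\le\gamma_T\le\min\{1,\gamma_{WD}\}$, and let the budget $B$ be at most a small fixed fraction of $m^2$. Theorem 1 shows that the least worst-case expected excess obtainable with $B$ evaluations is, within absolute constants,

$$\min\left\{1,\ \frac{m^3}{\gamma_{WD}B^2},\ \frac{\gamma_{WD}}{\gamma_T^2}\left(\frac1m+\frac1{\gamma_TB}\right)\right\}.\tag{2}$$

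The last term contains a plateau, whose height is found exactly in Theorem 2. For any fixed $\gamma_T\in(0,1]$ and $\gamma_{WD}>0$, all budgets with $m\ll B\ll m^2$ give the same optimal error, $(1+o(1))\gamma_{WD}/(\gamma_T^2m)$. Thus the cost jumps from linear to quadratic at an explicit accuracy. It also follows that a slightly larger sample can be much cheaper to optimize. A decrease of cost with the sample size was observed by Shalev-Shwartz and Srebro (2008) for a prescribed generalization error. Here it occurs for the optimization error itself.

The lower bounds hold for adaptive randomized algorithms, already for the Gaussian kernel on $\mathbb R^m$. Like those of Cesa-Bianchi et al. (2015) and Fernandez et al. (2019), they use random block matrices. Our main tool is a correlation inequality that yields every term of (2) and the exact height of the plateau.

Section 2 describes the computational model. Sections 3 and 4 construct suboptimal solutions for weight decay and for the mixed technique. Section 5 proves the lower bounds. The two theorems are derived in Sect. 6, and Sect. 7 lists what remains open.

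## 2 Preliminaries

Let $X$ be a nonempty set and $K:X\times X\to\mathbb R$ a positive-definite kernel with $K(x,x)\le1$ for all $x$. We write $K_x\triangleq K(x,\cdot)$ and denote by $\|\cdot\|_K$ the norm of the reproducing kernel Hilbert space. The inputs $x_1,\dots,x_m$ are distinct, $\mathcal K$ is their Gram matrix, and $\mathbf y\in[-1,1]^m$. For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the positive-semidefinite order. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute positive constants.

Throughout, $\gamma_{WD}>0$ and $\gamma_T\ge0$. We let

$$A\triangleq\gamma_Tm,\qquad D\triangleq\gamma_{WD}m,\qquad P(\lambda)\triangleq\lambda^2+A\lambda+D,\qquad g(\lambda)\triangleq\frac{\lambda}{P(\lambda)}.$$

The filtering factor of (1) is $\lambda g(\lambda)$. On $[0,\infty)$ one has $g\le1/(A+2\sqrt D)$. Moreover, $g$ increases on $[0,\sqrt D]$, and $g(\lambda)/\lambda$ decreases on $(0,\infty)$.

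Since $m\Phi(\mathbf c)=\mathbf c^\top P(\mathcal K)\mathbf c-2\mathbf y^\top\mathcal K\mathbf c+\|\mathbf y\|_2^2$, the minimum point is $\mathbf c^*=g(\mathcal K)\mathbf y$. The *excess* $\Delta(\mathbf c)\triangleq\Phi(\mathbf c)-\Phi(\mathbf c^*)$ satisfies

$$m\Delta(\mathbf c)=(\mathbf c-\mathbf c^*)^\top P(\mathcal K)(\mathbf c-\mathbf c^*)=\left\|P(\mathcal K)^{-1/2}\big(P(\mathcal K)\mathbf c-\mathcal K\mathbf y\big)\right\|_2^2.\tag{3}$$

These formulas also make sense for singular positive-semidefinite matrices.

An *algorithm with budget $B$* is given $m,\gamma_T,\gamma_{WD}$, and $\mathbf y$. It reads at most $B$ entries of $\mathcal K$ and returns a vector $\mathbf c\in\mathbb R^m$. It may be adaptive and randomized and may use unlimited arithmetic, but it has no other access to the inputs. We define

$$\operatorname{err}(B)\triangleq\inf_{\text{algorithms}}\ \sup_{X,K,\mathbf x,\mathbf y}\mathbb E\,\Delta(\mathbf c),\qquad Q(\varepsilon)\triangleq\min\{B:\operatorname{err}(B)\le\varepsilon\},\qquad p\triangleq\frac B{m^2}.$$

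The function $\operatorname{err}$ is nonincreasing and $\operatorname{err}(m^2)=0$. Returning $\mathbf c=\mathbf 0$ shows that $\operatorname{err}(B)\le1$. In this notation, (2) reads

$$\min\left\{1,\ \frac1{p^2D},\ \frac D{A^2}+\frac D{pA^3}\right\},\tag{4}$$

where fractions with a zero denominator are $+\infty$.

## 3 Suboptimal solutions from a low-rank approximation

Our first algorithm replaces $\mathcal K$ with a Nyström approximation (Williams and Seeger 2001). Random sampling gives the required approximation with an extra logarithmic factor in the cost (Musco and Musco 2017). The next two auxiliary propositions avoid that factor. The first is a one-sided form of the barrier argument of Batson et al. (2012); see also Chkifa and Dolbeault (2024).

For a finite list $L$ of vectors, possibly with repetitions, let $\Sigma_L\triangleq|L|^{-1}\sum_{v\in L}vv^\top$.

**Proposition 1** *Let $L$ be a nonempty list of vectors of norm at most one in a Euclidean space, $n$ a positive integer, and $\mu\ge2$. From the Gram matrix of $L$ one can determine a list $L'$ of $n$ of its vectors, repetitions allowed, such that*

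$$(1-1/\mu)\,\Sigma_L\preceq\Sigma_{L'}+(\mu/n)\,\mathcal I.$$

*Proof* Let $\Sigma\triangleq\Sigma_L$, $h\triangleq1-1/\mu$, and $\psi(H)\triangleq\operatorname{tr}(\Sigma H^{-1})$. We choose $u_1,u_2,\dots\in L$ so that

$$H_t\triangleq\mu\mathcal I+\sum_{s\le t}u_su_s^\top-th\Sigma$$

is positive definite and $\psi(H_t)\le1/\mu$. This holds for $t=0$, and for $t=n$ it gives the statement.

Suppose that it holds for $t$. Then $\Sigma\preceq H_t/\mu$, so $H\triangleq H_t-h\Sigma$ satisfies $hH_t\preceq H\preceq H_t$. Hence $1+\psi(H)\le1+1/(h\mu)=1/h$. With $\tau\triangleq\operatorname{tr}(\Sigma H^{-1}\Sigma H^{-1})$, we also have

$$\psi(H)-\psi(H_t)=h\operatorname{tr}(\Sigma H^{-1}\Sigma H_t^{-1})\le h\tau.$$

By the Sherman–Morrison formula,

$$\psi(H)-\psi(H+vv^\top)=\frac{v^\top H^{-1}\Sigma H^{-1}v}{1+v^\top H^{-1}v}.$$

Over $v\in L$, the numerator has mean $\tau$ and the denominator has mean at most $1/h$. So the ratio is at least $h\tau$ for some $v$, which we take as $u_{t+1}$. The construction depends only on inner products between vectors of $L$. □

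We now apply Proposition 1 within a merge-and-reduce scheme (see, e.g., Chazelle and Matoušek 1996).

**Proposition 2** *There is an absolute constant $C$ such that, for every positive integer $r$, a deterministic algorithm reading at most $Cmr$ entries finds a positive-semidefinite matrix $\hat{\mathcal K}$ with $\|\mathcal K-\hat{\mathcal K}\|\le Cm/r$.*

*Proof* We may assume that $r\ge4$ is a power of two. We work in the span of $K_{x_1},\dots,K_{x_m}$. Let $L_0$ list these vectors, padded with zero vectors to a length $m_0<4m$ that is a power of four.

Suppose that $L_j$ has length $m_j=m_04^{-j}$. If $2^jr\le m_j$, split it into groups of size $2^jr$ and read their Gram matrices. Apply Proposition 1 to each group with $n=2^jr/4$ and $\mu=2^{1+j/2}$, and concatenate the results into $L_{j+1}$. This takes at most $m_0r2^{-j}$ entries. Averaging over the groups gives

$$(1-2^{-1-j/2})\,\Sigma_{L_j}\preceq\Sigma_{L_{j+1}}+\frac{8\cdot2^{-j/2}}r\,\mathcal I.$$

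At the first $j$ with $2^jr>m_j$, read the whole Gram matrix of $L_j$, again at a cost of at most $m_0r2^{-j}$. Proposition 1 with $n=r$ and $\mu=2$ gives a final list $L$. As $\sum_j2^{-j/2}<\infty$ and $\prod_j(1-2^{-1-j/2})>0$, we get

$$\Sigma_{L_0}\preceq C'(\Sigma_L+\mathcal I/r)$$

with an absolute constant $C'$.

Let $\Pi$ be the orthogonal projection onto the span of $L$, and $\hat{\mathcal K}$ the Gram matrix of the vectors $\Pi K_{x_i}$. It is determined by at most $r$ columns of $\mathcal K$, so the total cost is at most $2m_0r+mr$. The difference $\mathcal K-\hat{\mathcal K}$ is the Gram matrix of the vectors $(\mathcal I-\Pi)K_{x_i}$. Its norm is therefore

$$m_0\|(\mathcal I-\Pi)\Sigma_{L_0}(\mathcal I-\Pi)\|\le4C'm/r.\qquad\square$$

The next proposition gives the second term of (4).

**Proposition 3** *Let $0<D\le m^2$, $A\ge0$, and $B\ge1$. Some deterministic algorithm with budget $B$ always returns $\mathbf c$ with $\Delta(\mathbf c)\lesssim1/(p^2D)$.*

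*Proof* Let $C$ be as in Proposition 2. If $B<Cm$, then $1/(p^2D)\ge C^{-2}$ and $\mathbf c=\mathbf 0$ suffices. Otherwise, take $r=\lfloor B/(Cm)\rfloor$, so that $\mathcal M\triangleq\mathcal K-\hat{\mathcal K}$ satisfies $\|\mathcal M\|\lesssim1/p$.

Return $\mathbf c\triangleq g(\hat{\mathcal K})\mathbf y$, and let

$$\boldsymbol\rho\triangleq(\hat{\mathcal K}+A\mathcal I)\mathbf c-\mathbf y=-D\,P(\hat{\mathcal K})^{-1}\mathbf y.$$

Then $\|\boldsymbol\rho\|_2\le\sqrt m$, $\|\mathbf c\|_2\le\sqrt m/(2\sqrt D)$, and $D\mathbf c=-\hat{\mathcal K}\boldsymbol\rho$. Consequently,

$$P(\mathcal K)\mathbf c-\mathcal K\mathbf y=\mathcal K(\boldsymbol\rho+\mathcal M\mathbf c)-\hat{\mathcal K}\boldsymbol\rho=\mathcal M\boldsymbol\rho+\mathcal K\mathcal M\mathbf c.$$

Since $\|P(\mathcal K)^{-1/2}\|\le D^{-1/2}$ and $\|P(\mathcal K)^{-1/2}\mathcal K\|\le1$, Eq. (3) gives $\Delta(\mathbf c)\le9\|\mathcal M\|^2/(4D)$. □

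## 4 Suboptimal solutions for the mixed technique

When $\gamma_T>0$, one can minimize the Tikhonov part of (1) approximately while keeping the coefficients small. We use stochastic gradient descent with kernels (Kivinen et al. 2004) and average the iterates (Polyak and Juditsky 1992). Shrinkage is replaced with random removal of units, an idea from online learning on a budget (Cavallanti et al. 2007; Zhao et al. 2012). The point of the next estimate is that the factor multiplying $D/A^2$ can be made arbitrarily close to one.

**Proposition 4** *Let $1/m\le\gamma_T\le1$, $N$ a positive integer, and $B>4N/\gamma_T$. Then*

$$\operatorname{err}(B)\le\left(1-\frac{4N}{\gamma_TB}\right)^{-1}\left[\frac{16}{\gamma_TN}+\frac D{A^2}\left(1+12\sqrt{\frac mN}\right)^2\right].\tag{5}$$

*Proof* Let $q\triangleq\gamma_T/4$. The algorithm keeps a list of pairs $(a,i)$, initially empty. Summing over the list at time $t$, define

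$$\mathbf c_t\triangleq\sum a\,\mathbf e_i,\qquad f_t\triangleq\sum a\,K_{x_i},\qquad U_t\triangleq\sum a^2,$$

where $\mathbf e_1,\dots,\mathbf e_m$ is the canonical basis of $\mathbb R^m$. For $t=0,\dots,N-1$, the algorithm performs three operations:

1. It draws $i_t$ uniformly from $\{1,\dots,m\}$ and computes $a_t\triangleq(y_{i_t}-f_t(x_{i_t}))/4$.
2. It deletes each pair in the list independently with probability $q$.
3. It appends $(a_t,i_t)$.

The output is $\bar{\mathbf c}\triangleq N^{-1}\sum_{t<N}\mathbf c_t$. We first analyze it without imposing the budget.

*Stability.* Given the past and $i_t$, the function $f_{t+1}$ has mean $(1-q)f_t+a_tK_{x_{i_t}}$ and variance at most $qU_t$. The mean of $U_{t+1}$ is $(1-q)U_t+a_t^2$. Since $f_t(x_{i_t})=y_{i_t}-4a_t$ and $q\le1/4$, the expected increment of $\|f_t\|_K^2+U_t$ is at most

$$2(1-q)a_t(y_{i_t}-4a_t)+2a_t^2\le2|a_t|-4a_t^2\le\tfrac12-2a_t^2.$$

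Let $S\triangleq\sum_{t<N}\mathbb Ea_t^2$. Summing this inequality and, separately, the recursion for $\mathbb EU_t$, we get

$$\mathbb E\|f_N\|_K^2+2S\le N/2,\qquad q\sum_{t<N}\mathbb EU_t\le S.\tag{6}$$

*The residual.* Write

$$\mathbf c_{t+1}=(1-q)\mathbf c_t+\mathbf u_t+\boldsymbol\xi_t,\qquad\mathbf u_t\triangleq\frac{\mathbf y-\mathcal K\mathbf c_t}{4m}.\tag{7}$$

The $\boldsymbol\xi_t$ are martingale differences. Consider the Euclidean norm and the norm $\|\mathbf v\|_{\mathcal K}\triangleq(\mathbf v^\top\mathcal K\mathbf v)^{1/2}$. In both, each $\mathbf e_i$ has norm at most one. The new pair and the deletions are independent given the past, so $\boldsymbol\xi_t$ has expected squared norm at most $\mathbb Ea_t^2+q\mathbb EU_t$. By (6), $\mathbf Z\triangleq\sum_{t<N}\boldsymbol\xi_t$ has expected squared norm at most $2S$ in both norms.

By convexity, $\|(1-q)\mathbf c_t+\mathbf u_t\|_2^2\le\|\mathbf c_t\|_2^2+\|\mathbf u_t\|_2^2/q$. Moreover, $\mathbb E\|\mathbf u_t\|_2^2=\mathbb Ea_t^2/m$ and $qm=A/4\ge1/4$. Therefore $\mathbb E\|\mathbf c_N\|_2^2\le4S+2S=6S$.

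Summing (7) over $t$ gives

$$\boldsymbol\rho\triangleq(\mathcal K+A\mathcal I)\bar{\mathbf c}-\mathbf y=\frac{4m}N(\mathbf Z-\mathbf c_N).$$

As $\|\mathbf c_N\|_{\mathcal K}=\|f_N\|_K$, the preceding bounds and (6) imply

$$\mathbb E\|\boldsymbol\rho\|_{\mathcal K}^2\le16m^2/N,\qquad\mathbb E\|\boldsymbol\rho\|_2^2\le64m^2/N.\tag{8}$$

*The excess.* Let $\Phi_T$ be (1) without its last term. By (8),

$$\mathbb E\Phi_T(\bar{\mathbf c})-\min\Phi_T=\frac1m\,\mathbb E\,\boldsymbol\rho^\top\mathcal K(\mathcal K+A\mathcal I)^{-1}\boldsymbol\rho\le\frac{\mathbb E\|\boldsymbol\rho\|_{\mathcal K}^2}{mA}\le\frac{16}{\gamma_TN}.\tag{9}$$

Since $\min\Phi_T\le1$ and $1/\gamma_T\le m$, this gives $\mathbb E\|\mathbf y-\mathcal K\bar{\mathbf c}\|_2^2\le m(1+16m/N)$. Now $A\bar{\mathbf c}=(\mathbf y-\mathcal K\bar{\mathbf c})+\boldsymbol\rho$, so Minkowski's inequality and (8) yield

$$A\,(\mathbb E\|\bar{\mathbf c}\|_2^2)^{1/2}\le\sqrt m\,\big(1+12\sqrt{m/N}\big).$$

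Together with (9) and $\min\Phi\ge\min\Phi_T$, this bounds $\mathbb E\Delta(\bar{\mathbf c})$ by the bracket in (5).

*The budget.* The number of evaluations is at most the sum of the lengths of the lists. This sum depends only on the coin tosses used for the deletions, and its mean is at most $N/q$. By Markov's inequality, it is at most $B$ with probability at least $1-4N/(\gamma_TB)$. Draw all these tosses in advance, conditionally on that event. As $\Delta\ge0$, the conditioning multiplies the bound by at most the reciprocal of this probability. □

## 5 Lower bounds

The *partition matrix* $\mathcal J$ of a partition of $\{1,\dots,m\}$ has entry $1$ when two indices are in the same class, and $0$ otherwise. Such matrices may be singular. The next proposition shows that they can nevertheless be used as hard instances.

**Proposition 5** *Let $(\mathcal J,\mathbf y)$ be a random pair consisting of a partition matrix and a vector in $\{-1,1\}^m$. If every algorithm with budget $B$ has expected excess at least $\varepsilon$ on this pair, then $\operatorname{err}(B)\ge\varepsilon$. This remains true if $\operatorname{err}$ is defined using only the Gaussian kernel $e^{-\|u-v\|_2^2}$ on $\mathbb R^m$.*

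*Proof* For $0<\eta<1/2$, obtain $\mathcal J_\eta$ by replacing the off-diagonal ones of $\mathcal J$ with $1-\eta$ and its zeros with $\eta$. Take an orthonormal system with one vector $v_i$ for each index and one vector $w_E$ for each class $E$. For $i\in E$, put $x_i=sv_i+tw_E$, where $e^{-2s^2}=1-\eta$ and $e^{-2s^2-2t^2}=\eta$. These distinct points span at most $m$ dimensions, and their Gaussian Gram matrix is $\mathcal J_\eta$.

A run on $\mathcal J_\eta$ can be simulated by reading the same entries of $\mathcal J$. Denote the corresponding excesses by $\Delta_\eta$ and $\Delta$. There are finitely many pairs $(\mathcal J,\mathbf y)$, and $P(\mathcal J)\succeq D\mathcal I$. So, given $\delta>0$, for sufficiently small $\eta$ all pairs satisfy

$$P(\mathcal J)\preceq(1+\delta)^2P(\mathcal J_\eta),\qquad\Delta(g(\mathcal J_\eta)\mathbf y)\le\delta^2.$$

By (3), $\sqrt{\Delta(\mathbf c)}\le(1+\delta)\sqrt{\Delta_\eta(\mathbf c)}+\delta$ for every $\mathbf c$. Hence $\sqrt\varepsilon\le(1+\delta)(\mathbb E\Delta_\eta)^{1/2}+\delta$ for every algorithm. Let $\delta\to0$. □

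Let $n_i$ be the size of the class of $i$, and $Y_i$ the sum of the outputs in that class. Since $g(0)=0$, the minimum point for a partition matrix satisfies

$$c_i^*=Y_i/P(n_i),\qquad|c_i^*|\le g(n_i).\tag{10}$$

We generate instances from independent, identically distributed pairs $(y_i,\sigma_i)$, where $y_i\in\{-1,1\}$ and $\sigma_i$ takes finitely many nonnegative integer values. An index with $\sigma_i=0$ is *isolated* and forms a class by itself. Indices with the same nonzero value of $\sigma_i$ form a class, called a *cluster*.

The next proposition rests on a simple fact: an algorithm with a small budget cannot correlate its output with a centered function of the hidden variables $\sigma_i$. If the minimum point has such a correlation, the algorithm must incur an error.

**Proposition 6** *Let $\theta,b>0$. Suppose that $\Pr(\sigma_i=0\mid y_i)=\theta$ and $\Pr(\sigma_i=l\mid y_i)\le2b/m$ for every $l\ne0$. Let $\chi_i=\chi(y_i,\sigma_i)$ satisfy $|\chi_i|\le1$ and $\mathbb E[\chi_i\mid y_i]=0$. Define*

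$$G\triangleq\frac{\mathbb E\,\boldsymbol\chi^\top\mathbf c^*}m,\quad V\triangleq\frac{\mathbb E\,\boldsymbol\chi^\top P(\mathcal J)^{-1}\boldsymbol\chi}m,\quad R\triangleq\left(\frac{\mathbb E\|\mathbf c^*\|_2^2}m\right)^{1/2},\quad\kappa\triangleq\frac{4\sqrt{pb}}\theta.$$

*Then*

$$G\le\kappa R+\left(\sqrt V+\frac\kappa{\sqrt D}\right)\sqrt{\operatorname{err}(B)}.\tag{11}$$

*Proof* Take an algorithm with budget $B$, output $\mathbf c$, and finite expected excess $\varepsilon$ on $(\mathcal J,\mathbf y)$. For each $i$, consider the modified run with the same random seed and the same $\mathbf y$, but with $\sigma_i$ replaced by $0$. Let $c_i^0$ be the $i$th coordinate of its output. Let $d_i$ be the number of off-diagonal entries that it reads in row or column $i$.

The modified run is determined by the seed, $\mathbf y$, and $(\sigma_j)_{j\ne i}$. Given these, the event $\sigma_i=0$ has probability $\theta$, and on that event the modified run is the actual one. Hence

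$$\theta\sum_i\mathbb Ed_i\le2B,\qquad\theta\sum_i\mathbb E(c_i^0)^2\le\mathbb E\|\mathbf c\|_2^2.$$

The same conditioning gives $\mathbb E\chi_ic_i^0=0$.

The two runs coincide unless $\sigma_i=\sigma_j\ne0$ for some index $j$ paired with $i$ in the modified run. This has conditional probability at most $2bd_i/m$, so

$$\sum_i\Pr(c_i\ne c_i^0)\le4pbm/\theta.$$

By the Cauchy–Schwarz and Minkowski inequalities,

$$\mathbb E\,\boldsymbol\chi^\top\mathbf c=\sum_i\mathbb E\chi_i(c_i-c_i^0)\le\sqrt{\frac{4pbm}\theta}\,\big(1+\theta^{-1/2}\big)\big(\mathbb E\|\mathbf c\|_2^2\big)^{1/2}\le\kappa\big(m\,\mathbb E\|\mathbf c\|_2^2\big)^{1/2}.$$

By (3), we also have

$$\big(\mathbb E\|\mathbf c\|_2^2/m\big)^{1/2}\le R+\sqrt{\varepsilon/D},\qquad\mathbb E\,\boldsymbol\chi^\top(\mathbf c^*-\mathbf c)\le m\sqrt{V\varepsilon}.$$

Combining these bounds gives (11) with $\varepsilon$ in place of $\operatorname{err}(B)$. We conclude by Proposition 5. □

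Suppose that each index joins a given cluster with probability $b/m$, where $m\ge2$. Conditionally on containing $i$, this cluster has size $\Lambda_b\sim1+\operatorname{Bin}(m-1,b/m)$. Standard binomial formulas give

$$\mathbb E\Lambda_b\le b+1,\qquad\mathbb E\Lambda_b^2\le(b+1)^2+b,\qquad\mathbb E\frac1{\Lambda_b}=\frac{1-(1-b/m)^m}b\le\frac1b.\tag{12}$$

For $\Lambda'\sim2+\operatorname{Bin}(m-2,b/m)$, one has $\mathbb E(\Lambda')^2\le(b+2)^2+b\le(b+3)^2$. So size-biasing and Jensen's inequality give

$$\mathbb E\frac{\Lambda_b-1}{P(\Lambda_b)}=\frac{(m-1)b}m\,\mathbb E\frac1{P(\Lambda')}\ge\frac{(1-1/m)\,b}{P(b+3)}.\tag{13}$$

Our first construction hides clusters with equal outputs among clusters whose outputs nearly cancel.

**Proposition 7**

(i) *There is an absolute constant $p_0\in(0,1)$ such that, for $1\le D\le m^2$, $A\ge0$, and $1\le B\le p_0m^2$,*

$$\operatorname{err}(B)\gtrsim\min\left\{1,\frac1{p^2D},\frac D{A^2}\right\}.$$

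(ii) *Let $\gamma_T,\gamma_{WD}>0$ and $0<\alpha<\gamma_{WD}/\gamma_T^2$ be fixed. There is $p_1>0$ such that $\operatorname{err}(\lfloor p_1m^2\rfloor)>\alpha/m$ for all sufficiently large $m$.*

*Proof* For integers $k\ge3$ and $r\ge1$, let $\theta\triangleq1/k$ and $b\triangleq m/(2kr)$. The output $y_i$ is a uniform random sign. Given $y_i$, index $i$ is assigned as follows.

- With probability $1/k$ it is isolated, and $\chi_i\triangleq0$.
- With probability $1/k$ it joins, uniformly, one of $r$ *pure* clusters reserved for its sign, and $\chi_i\triangleq y_i$.
- With probability $(k-2)/k$ it joins, uniformly, one of $2(k-2)r$ *neutral* clusters open to both signs, and $\chi_i\triangleq-y_i/(k-2)$.

The hypotheses of Proposition 6 hold, and each cluster has unconditional probability $b/m$. In a pure cluster, $y_iY_i=n_i$. In a neutral cluster the outputs are independent uniform signs given the membership, so $y_iY_i$ has conditional mean $1$. By (10) and (13),

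$$G=\frac1k\,\mathbb E\frac{\Lambda_b-1}{P(\Lambda_b)}\ge\frac{(1-1/m)\,b}{k\,P(b+3)}.\tag{14}$$

(i) Take $k=3$, $t\triangleq\min\{\sqrt D,p_0/p\}\in[1,m]$, and $r\triangleq\lceil m/(6t)\rceil$. Then $t/7\le b\le t$. As $m\ge2$ and $P(b+3)\le P(4t)\le16P(t)$, Eq. (14) gives $G\ge g(t)/672$.

Since $t\le\sqrt D$, the monotonicity properties of $g$ give $g(\lambda)\le g(t)\max\{1,\lambda/t\}$. By (12), $\mathbb En_i^2\le5t^2$, so (10) gives $R\le\sqrt6\,g(t)$. Finally, $V\le1/D$ and $\kappa\le12\sqrt{p_0}$.

Choose $p_0$ so that $12\sqrt{6p_0}\le1/1344$. Then (11) implies $\operatorname{err}(B)\gtrsim Dg(t)^2$. The statement follows from

$$\frac1{g(t)}=t+A+\frac Dt\le A+\frac{2D}t\le A+2\sqrt D+\frac{2pD}{p_0}.$$

(ii) Let $\omega\triangleq D/A=\gamma_{WD}/\gamma_T$. Fix $k\ge3$ and $\beta,p_1>0$. Take $B=\lfloor p_1m^2\rfloor$ and $r=\lceil m/(2k\beta)\rceil$, so that $b\le\beta$ and $b\to\beta$ as $m\to\infty$. By (14),

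$$\liminf_{m\to\infty}kAG\ge\frac\beta{\beta+3+\omega}.$$

On a pure cluster, $\boldsymbol\chi$ is constant, so it is an eigenvector of that block with eigenvalue equal to the cluster size. On neutral clusters we use $P(\mathcal J)\succeq D\mathcal I$. By (12) and $P(\lambda)\ge A\lambda$,

$$V\le\frac1k\,\mathbb E\frac1{P(\Lambda_b)}+\frac1{k(k-2)D}\le\frac1{kAb}+\frac1{k(k-2)D}.$$

Moreover, $R\le1/A$ and $\kappa\le4k\sqrt{p_1\beta}$. Multiplying (11) by $kA$ and passing to the limit, we obtain

$$\liminf_{m\to\infty}\sqrt{\frac{A^2}D\operatorname{err}(B)}\ \ge\ \frac{\beta/(\beta+3+\omega)-4k^2\sqrt{p_1\beta}}{\sqrt{k\omega/\beta+k/(k-2)}+4k^2\sqrt{p_1\beta}}.$$

The right-hand side is arbitrarily close to $1$ if we first choose $k$ large, then $\beta$ large, and then $p_1$ small. As $D/A^2=\gamma_{WD}/(\gamma_T^2m)$, the statement follows. □

Part (ii) has a simple interpretation. Neutral indices need coefficients near zero, while pure indices need coefficients near $y_i/A$. Pure indices are rare, but errors on them are very expensive. An algorithm that cannot tell the two kinds apart does best by treating all indices as pure. It then pays the weight-decay penalty $\gamma_{WD}\|\mathbf y/A\|_2^2=D/A^2$.

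For the remaining term of (4) we use clusters of two sizes, as in Fernandez et al. (2019). Here $\boldsymbol\chi$ is constant on every class, which makes $V$ small.

**Proposition 8** *There is an absolute constant $c_0>0$ such that, if $28\le A\le m$, $196D\le A^2$, $B\ge1$, and $pA\le c_0$, then*

$$\operatorname{err}(B)\gtrsim\min\left\{1,\frac D{pA^3}\right\}.$$

*Proof* Let $r\triangleq\lceil m/(6A)\rceil$ and $b\triangleq m/(6r)$, so that $A/7\le b\le A$. All outputs are equal to $1$. With probability $1/3$ each, an index is isolated, joins one of $2r$ small clusters uniformly, or joins one of $r$ large clusters uniformly. Set $\chi_i=0,1,-1$ in the three cases, respectively. Proposition 6 applies with $\theta=1/3$, and

$$3G=\mathbb Eg(\Lambda_b)-\mathbb Eg(\Lambda_{2b}).$$

The hypotheses give $1\le b/4$ and $D/b\le b/4$. Since $1/g(\lambda)=\lambda+A+D/\lambda$, Jensen's inequality and (12) yield

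$$\mathbb Eg(\Lambda_b)\ge\frac1{A+b+1+D/b}\ge\frac1{A+3b/2}.$$

On the other hand, $g(\lambda)\le1/(A+\lambda)$, and the latter is an increasing concave function of $1/\lambda$. So (12) gives $\mathbb Eg(\Lambda_{2b})\le1/(A+2b)$. Therefore

$$G\ge\frac b{6(A+3b/2)(A+2b)}\ge\frac1{315A}.$$

As $\boldsymbol\chi$ is constant on classes, (12) also gives

$$V=\mathbb E\frac{\chi_1^2}{P(n_1)}\le\frac13\left(\frac1{Ab}+\frac1{2Ab}\right)\le\frac4{A^2}.$$

Finally, $R\le1/A$ and $\kappa\le12\sqrt{pA}$. Choose $c_0$ so that $12\sqrt{c_0}\le1/630$. Multiplying (11) by $A$, we get

$$\frac1{630}\le\left(2+12\sqrt{pA^3/D}\right)\sqrt{\operatorname{err}(B)}.\qquad\square$$

## 6 Optimal accuracy and a sharp threshold

The next theorem shows that, in the stated range, no method improves on the algorithms of Sects. 3 and 4 and the zero vector by more than a constant factor.

**Theorem 1** *In the model of Sect. 2, let $1/m\le\gamma_{WD}\le m$, $0\le\gamma_T\le\min\{1,\gamma_{WD}\}$, and $1\le B\le p_0m^2$, where $p_0$ is the absolute constant of Proposition 7. Then*

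$$\operatorname{err}(B)\asymp\min\left\{1,\ \frac{m^3}{\gamma_{WD}B^2},\ \frac{\gamma_{WD}}{\gamma_T^2}\left(\frac1m+\frac1{\gamma_TB}\right)\right\}.$$

*The lower bound holds already for the Gaussian kernel on $\mathbb R^m$.*

*Proof* We use the form (4), with $1\le D\le m^2$ and $A\le\min\{m,D\}$.

For the upper bound, the first two terms come from $\mathbf c=\mathbf 0$ and Proposition 3. If $A<1$ or $\gamma_TB<8$, the third term is at least $1/8$, so $\mathbf c=\mathbf 0$ suffices for it too. Otherwise, apply Proposition 4 with $N=\lfloor\gamma_TB/8\rfloor\ge\gamma_TB/16$. This gives

$$\operatorname{err}(B)\lesssim\frac1{\gamma_T^2B}+\frac{\gamma_{WD}}{\gamma_T^2}\left(\frac1m+\frac1{\gamma_TB}\right).$$

The first summand is absorbed by the second, since $\gamma_T\le\gamma_{WD}$.

For the lower bound, suppose first that $A<28$ or $A^2<196D$. Then $D/A^2\ge1/784$, and Proposition 7 (i) suffices. It also suffices if $pA>c_0$, because then $D/(pA^3)\lesssim D/A^2$. In the remaining case, Propositions 7 (i) and 8 both apply. The larger of their two minima is at least half of (4). The statement about the Gaussian kernel follows from Proposition 5. □

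We now specialize to the two functionals of Theorems 3 and 4 in Gnecco and Sanguineti (2009).

**Corollary 1** *There are absolute constants $m_0$ and $\varepsilon_0>0$ for which the following holds.*

(i) *Let $\gamma_T=0$, $\gamma_{WD}=\gamma\in[1/m,m]$, $m\ge m_0$, and $0<\varepsilon\le\varepsilon_0$. Then*

$$Q(\varepsilon)\asymp\min\left\{m^2,\frac{m^{3/2}}{\sqrt{\gamma\varepsilon}}\right\}.$$

(ii) *Let $\gamma_T=\gamma_{WD}=\gamma/2$, $\gamma\in[2/m,2]$, and $1\le B\le p_0m^2$. Then*

$$\operatorname{err}(B)\asymp\min\left\{1,\frac1{\gamma m}+\frac1{\gamma^2B}\right\}.$$

*Proof* (i) Denote the minimum by $M$. Taking $\varepsilon_0\le1$, we have $M\ge m$. The upper bound follows from Proposition 3 and $\operatorname{err}(m^2)=0$. For the lower bound, let $B=\lfloor\delta M\rfloor$ with $0<\delta\le p_0$ and $m\ge1/\delta$. Theorem 1 gives $\operatorname{err}(B)\gtrsim\min\{1,\varepsilon/\delta^2\}$. So $\operatorname{err}(B)>\varepsilon$ when $\delta$ and $\varepsilon_0$ are sufficiently small absolute constants.

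(ii) Here $A=D\ge1$ and $p\le1$. So the third term of (4) is at most twice the second, and the second can be dropped. □

Table 1 gives the consequences for $B=mn$, the cost of fitting $n$ given units. The lower bounds apply to every method with this cost, whatever the number of units in its output. The upper bounds allow outputs with more than $n$ units.

**Table 1** Optimal order of the worst-case expected excess with $mn$ kernel evaluations, for $1\le n\le p_0m$ and $2/m\le\gamma\le2$

| Technique | $(\gamma_T,\gamma_{WD})$ | Order of $\operatorname{err}(mn)$ |
|---|---|---|
| Weight decay | $(0,\gamma)$ | $\min\{1,\ m/(\gamma n^2)\}$ |
| Mixed | $(\gamma/2,\gamma/2)$ | $\min\{1,\ 1/(\gamma m)+1/(\gamma^2mn)\}$ |

For weight decay, no method at this cost has a small worst-case error until $n$ exceeds the order $\sqrt{m/\gamma}$. Beyond that point, the optimal rate is $n^{-2}$. For the mixed technique, increasing $n$ from $1/\gamma$ to $p_0m$ gains at most a constant factor. The next theorem gives the exact height of this plateau, with no relation assumed between the two parameters.

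**Theorem 2** *In the model of Sect. 2, fix $\gamma_T\in(0,1]$ and $\gamma_{WD}>0$, put $\alpha^*\triangleq\gamma_{WD}/\gamma_T^2$, and let $m\to\infty$.*

(i) *For every fixed $\alpha>0$,*

$$Q(\alpha/m)=\begin{cases}\Theta(m)&\text{if }\alpha>\alpha^*,\\ \Theta(m^2)&\text{if }\alpha<\alpha^*,\end{cases}$$

*with constants depending only on $\alpha$, $\gamma_T$, and $\gamma_{WD}$.*

(ii) *If $B_m/m\to\infty$ and $B_m/m^2\to0$, then $m\operatorname{err}(B_m)\to\alpha^*$.*

*Both statements also hold if only the Gaussian kernel on $\mathbb R^m$ is allowed.*

*Proof* (i) The case $\alpha<\alpha^*$ follows from Proposition 7 (ii) and $\operatorname{err}(m^2)=0$.

Let $\alpha>\alpha^*$. For an integer $h\ge2$, apply Proposition 4 with $N=hm$ and $B=\lceil4h^2m/\gamma_T\rceil$. For $m\ge1/\gamma_T$,

$$m\operatorname{err}(B)\le\frac h{h-1}\left[\frac{16}{\gamma_Th}+\alpha^*\left(1+\frac{12}{\sqrt h}\right)^2\right].$$

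This is smaller than $\alpha$ for a sufficiently large fixed $h$, so $Q(\alpha/m)=O(m)$.

Conversely, let $B=\lfloor\delta m\rfloor$ with $0<\delta\le c_0$ fixed. For large $m$, Proposition 8 applies and gives $\operatorname{err}(B)\gtrsim\alpha^*/(\gamma_T\delta m)$. For sufficiently small $\delta$, it follows that $\operatorname{err}(B)>\alpha/m$.

(ii) Fix $0<\alpha_1<\alpha^*<\alpha_2$. By (i), $Q(\alpha_2/m)\le B_m<Q(\alpha_1/m)$ for large $m$. Hence $\alpha_1<m\operatorname{err}(B_m)\le\alpha_2$.

The last statement follows from Proposition 5. □

For $\gamma_T=\gamma_{WD}=\gamma/2\le1$, the threshold is the accuracy $2/(\gamma m)$. Fix $\gamma$ and $\delta\in(0,2)$, and let $\varepsilon\to0$. By Theorem 2, the accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-2})$ evaluations on samples of size $m\sim(2-\delta)/(\gamma\varepsilon)$. On the larger samples of size $m\sim(2+\delta)/(\gamma\varepsilon)$, it costs only $\Theta(\varepsilon^{-1})$.

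## 7 Conclusions

We have determined, in the parameter range of Theorem 1, the optimal trade-off between accuracy and kernel evaluations for weight decay and for the mixed technique. With a fixed parameter and a fixed small error, weight decay needs order $m^{3/2}$ evaluations. Adding a fixed Tikhonov term makes the cost independent of $m$.

The weight-decay term reappears at the accuracy $\gamma_{WD}/(\gamma_T^2m)$. Any fixed relative improvement on this accuracy requires a constant fraction of the Gram matrix, however small the fixed parameter $\gamma_{WD}$ is. By (9), the Tikhonov functional alone has no such barrier at accuracies of order $1/m$.

The results concern worst-case expected optimization errors. They do not exclude faster methods that use the coordinates of low-dimensional inputs, and they make no claim about generalization errors. The order of $Q(\alpha^*/m)$ at the threshold itself, and the width of the transition around it, remain open.
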